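# On the Sample Complexity of Manifold Learning by Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for support estimation and novelty detection describe a set through a linear subspace learned in a feature space. This paper shows that such a subspace is enough to learn a manifold optimally, from finite smoothness up to analyticity. We obtain from kernel PCA an estimate of a $d$-dimensional submanifold that needs no tuning and is itself an analytic manifold, isotopic to the true one. Its Hausdorff error is $O((\log n/n)^{s/d})$ on manifolds of class $C^s$, for all $s\ge2$ at once. On analytic manifolds the error is at most $\exp(-cn^{1/d})$, with intermediate rates on Gevrey classes. Tangent spaces, curvature and higher derivatives are recovered as well. Matching lower bounds show that the sample complexity of this one estimate is optimal, up to a constant factor, on each of these classes. The analysis rests on a sampling inequality for band-limited functions along a manifold, and on a truncation rule that monitors the rank of the kernel PCA embedding.

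## 1 Introduction

The manifold learning problem considered here is that of recovering a submanifold $M\subset\mathbb R^D$ from points sampled on it. One approach reduces it to subspace learning. The data are embedded in a Hilbert space, PCA is performed there, and a point is declared close to $M$ if its embedding is well reconstructed by the leading components (Hoffmann, 2007; De Vito et al., 2014).

Rudi, Canas and Rosasco (2014) analyzed the linear step of this procedure. They bounded the distance between the PCA subspace and the span of the embedded support, and showed that their bound reaches a plateau as the number of components grows. They also explained how such bounds lead to convergence of the set estimate. Their rates are measured in the feature space, and leave open how accurately the set itself is located.

Sharp geometric rates have instead come from local constructions, such as convex hulls or polynomial fits, whose order is fixed in advance (Aamari and Levrard, 2019; Divol, 2021). A method of fixed order stops improving once the manifold is smoother than it anticipates. Kernel PCA has no built-in order, so one may ask whether it can exploit all the regularity that $M$ happens to have.

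We show that it can, given two choices. Components are added for as long as the Jacobian of the kernel PCA embedding has at most $d$ large singular values. The manifold is then read from the valley of the reconstruction error, so that no threshold has to be calibrated. On analytic and Gevrey classes, the optimal rates turn out to be free of the logarithm caused by the largest gaps in the sample.

Section 2 defines the problem and the estimates. Section 3 gives a general error bound, specializes it to the classes above, and states the lower bounds. Consequences for manifold learning and support estimation follow in Section 4, and earlier work is compared in Section 5. The concentration estimates, the proofs of the lower bounds and the classical results that we use are in the Appendices.

## 2 Problem definition and notation

Let $M\subset\mathbb R^D$ be a compact connected $C^2$ submanifold without boundary, of dimension $1\le d<D$ and reach at least $r_0\in(0,1]$. The sample $Z_n=(z_i)_{i\le n}$ is drawn i.i.d. from a distribution $\rho$ whose density with respect to the volume of $M$ lies in $[f_-,f_+]\subset(0,\infty)$. The density need not be continuous. Constants $c,C$ depend only on $d,D,r_0,f_\pm$, on any order of differentiation shown as a subscript, and on the smoothness class when one is specified. We write
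$$h=(\log n/n)^{1/d}.$$

Given $x\in M$, a vector $w$ is decomposed as $w=u+y$, with $u\in T_xM$ and $y\perp T_xM$. Near $x$ the manifold is a graph $\{x+u+g_x(u)\}$. The chart $g_x$ is defined for $|u|\le r_0/8$ and satisfies $|g_x(u)|\le|u|^2/r_0$ (Appendix C). Two families of classes are defined by conditions on all the charts.

* The **Hölder class** $\mathcal C^s(L)$, for real $s\ge2$. The derivatives of $g_x$ up to order $l=\lceil s\rceil-1$ are bounded by $L$, and $D^lg_x$ is $(s-l)$-Hölder with constant $L$.
* The **Gevrey class** $\mathcal G^\gamma(L)$, for $\gamma\ge1$. For all $l\ge2$, $\|D^lg_x\|\le l!\,(Ll^{\gamma-1})^{l-1}$. The case $\gamma=1$ is that of analytic manifolds.

One definition covers both. For $s\ge2$ and $0<r\le r_0$, we call $M$ **$(s,r)$-regular** if at each $x\in M$ there is a polynomial map $p_x=\sum_{2\le l<s}p_{x,l}$ from $T_xM$ to $T_xM^\perp$, with $p_{x,l}$ homogeneous of degree $l$, such that
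$$|p_{x,l}(u)|\le r(|u|/r)^l\ \text{ for all }u,\qquad |y-p_x(u)|\le r(|w|/r)^s\ \text{ whenever }x+w\in M.\tag{1}$$
Thus $p_x$ is a Taylor polynomial of $g_x$. Every $M$ is $(2,r_0)$-regular. Manifolds in $\mathcal C^s(L)$ are $(s,c)$-regular, and those in $\mathcal G^\gamma(L)$ are $(s,cs^{1-\gamma})$-regular for every integer $s\ge2$ (Proposition C.1).

### 2.1 Subspace and manifold estimates

Let $\xi$ be uniform on the ball of radius $\Omega=\sqrt{D+2}$ in $\mathbb R^D$, and let $\kappa(w)=\mathbb E\cos\langle\xi,w\rangle$. For a bandwidth $b>0$ we use the Bessel kernel $K(z,z')=\kappa((z-z')/b)$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$.

Let $\Sigma_n=\frac1n\sum_i\phi(z_i)\otimes\phi(z_i)$. For $0\le k\le\operatorname{rank}\Sigma_n$, let $P_k$ be the projector onto the span of its top $k$ eigenvectors. The reconstruction error and the rescaled Jacobian of the kernel PCA embedding are
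$$R_k(z)=\|(I-P_k)\phi(z)\|_{\mathcal H},\qquad J_k(z)=b\,P_kD\phi(z).$$
Both can be computed from the rank-$k$ truncation $K_n^k$ of the Gram matrix. With $t_z=(K(z,z_i))_i$,
$$R_k(z)^2=1-t_z^\top(K_n^k)^\dagger t_z,\qquad J_k^*J_k(z)=b^2(Dt_z)^\top(K_n^k)^\dagger Dt_z.$$
As $k$ grows, $R_k$ decreases and the singular values $1\ge\sigma_1(J_k)\ge\dots\ge\sigma_D(J_k)$ increase.

Fix $\tau=10^{-3}$. Let $U_k$ be the union of the connected components of $\{R_k<\tau\}$ that contain a sample point. The **truncation rule** is
$$\hat k=\max\{k:\ \sigma_{d+1}(J_k(z))\le1/2\ \text{ for all }z\in U_k\}.\tag{2}$$
The value $k=0$ always qualifies. Let $\Pi(z)$ be the spectral projector of the $D\times D$ matrix $I-J_{\hat k}^*J_{\hat k}(z)$ for its eigenvalues in $[1/2,1]$. The **manifold estimate** is
$$\hat M_b=\{z\in U_{\hat k}:\ \Pi(z)\,\nabla R_{\hat k}^2(z)=0\}.\tag{3}$$
We write $R^{(b)}$ for the function $R_{\hat k}$ obtained with bandwidth $b$.

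The parameters $d$ and $b$ are chosen from the data, with the help of a second independent sample $Z_n'$.

1. Let $b_0$ be the distance from $z_1$ to its $\lceil\log n\rceil$-th nearest neighbor in $Z_n$. Use for $d$ the integer nearest to $\log n/\log(1/b_0)$.
2. The candidate bandwidths are $b_0/i$, for integers $1\le i\le\log^2n$. A candidate $b$ is *eligible* if $b=b_0$, or if $R^{(b)}\le n^{-\log n}$ on $\hat M_{b_0}$.
3. Let $\hat b$ be an eligible candidate minimizing $\max_{z\in Z_n'}R^{(b)}(z)$, and set $\hat M=\hat M_{\hat b}$.

### 2.2 Performance criteria

The basic criterion is the Euclidean Hausdorff distance $d_H$. To measure finer accuracy, call a smooth $d$-manifold $M'$ a *normal graph* over $M$ if it lies in the open $r_0$-neighborhood of $M$ and meets each normal disc of that neighborhood once, transversally. Such a manifold is isotopic to $M$. Near its point above $x$, it is the graph of a map $g_x'$ on $T_xM$. We set
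$$d_j(M',M)=\sup_{x\in M}\ \max_{0\le l\le j}\|D^lg_x'(0)-D^lg_x(0)\|,$$
and $d_j=\infty$ if $M'$ is not a normal graph. Under (1), $D^lg_x(0)$ stands for $D^lp_x(0)$ when $l<s$. We have $d_H\le d_0$, while $d_1$ also controls tangent spaces and $d_2$ also controls curvature.

## 3 Main results

The first result bounds the error at a given bandwidth. It holds for all orders $s$ simultaneously, and $s$ may grow with $n$.

**Theorem 3.1.** *There is a constant $A=A(d,D,r_0,f_\pm)$ such that, for $n\ge A$, the following holds with probability at least $1-n^{-2}$. Let $b,s,r$ be any numbers such that $M$ is $(s,r)$-regular and*
$$b\ge An^{-1/d},\qquad A(sb+h)\le r,\qquad \varepsilon:=e^{Ah/b}\,r\Big(\frac{Asb}{r}\Big)^s\le\frac bA.$$
*Then $\hat M_b$ is a compact analytic normal graph over $M$, and*
$$\sup_MR^{(b)}\le C\varepsilon/b,\qquad d_j(\hat M_b,M)\le C_j\,\varepsilon\,b^{-j}\quad(0\le j<s).$$
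*The constants do not depend on $b$, $s$ or $r$.*

The factor $r(Asb/r)^s$ is an approximation error. The factor $e^{Ah/b}$ is the price of extrapolating across the largest gaps in the sample. For finite smoothness the two are balanced at $b\asymp h$. For Gevrey manifolds the first decays so quickly that it pays to take $b\asymp n^{-1/d}$. The estimate $\hat M$ is optimal in both situations.

**Theorem 3.2** (Adaptive rates). *Fix a class and an integer $j\ge0$. For $n$ large enough, uniformly over the class, with probability at least $1-1/n$, the set $\hat M$ is a compact analytic manifold isotopic to $M$, and*
$$d_j(\hat M,M)\le\begin{cases}C\,(\log n/n)^{(s-j)/d}&\text{on }\mathcal C^s(L),\text{ if }j<s,\\[2pt]\exp\big(-c\,n^{1/(\gamma d)}\big)&\text{on }\mathcal G^\gamma(L).\end{cases}$$

Knowing the class in advance would improve only the constants.

**Theorem 3.3** (Lower bounds). *Let $r_0,f_-$ be small enough and $f_+,L$ large enough, depending on $d$ and on $s$ or $\gamma$. Let $n$ be large, and let $\tilde M$ be any estimate based on $n$ samples. Each inequality below holds with probability at least $1/4$ for some distribution in the corresponding class.*

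1. *On $\mathcal C^s(L)$: $d_H(\tilde M,M)\ge c(\log n/n)^{s/d}$, and $d_j(\tilde M,M)\ge c(\log n/n)^{(s-j)/d}$ for $1\le j<s$.*
2. *On $\mathcal G^\gamma(L)$: $d_H(\tilde M,M)\ge\exp(-Cn^{1/(\gamma d)})$.*

Theorem 3.3 is proved in Appendix B.

### 3.1 Proofs

The proof of Theorem 3.1 uses four deterministic lemmas. The first two show that a function of $\mathcal H$ that is small on the sample is small on $M$. The third shows that the normal derivatives of $\phi$ are close to directions of very small variance. The fourth turns these facts into geometry.

In the four lemmas, lengths are measured in units of $b$. The manifold is then $(s,\bar r)$-regular, with $\bar r=r/b$, and has reach at least $\bar r$. We assume that
$$\bar r\ge2A_0s,\qquad\text{and put}\qquad\eta=\bar r\,(A_0s/\bar r)^s,\qquad\Gamma_x(u)=x+u+p_x(u).$$
The constant $A_0=A_0(D)\ge8$ is fixed in Lemma 3.6.

In these units, $\mathcal H$ consists of the real functions $f(z)=\mathbb E[\alpha(\xi)e^{i\langle\xi,z\rangle}]$, with $\|f\|_{\mathcal H}^2=\mathbb E|\alpha(\xi)|^2$. This norm is a fixed multiple of the $L^2(\mathbb R^D)$ norm. For unit $v$ we have $\mathbb E\langle\xi,v\rangle^2=1$ and $\mathbb E\langle\xi,v\rangle^4\le3$. Hence
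$$D\phi^*D\phi=I,\qquad\|D^2\phi\|\le2,\qquad\|D^l\phi\|\le\Omega^l.\tag{4}$$
A function with $\|f\|_{\mathcal H}\le1$ is $1$-Lipschitz and entire, and $|f(z+iz')|\le e^{\Omega|z'|}$ for real $z,z'$.

**Lemma 3.4** (Growth along the manifold). *Let $\|f\|_{\mathcal H}\le1$ and $m=\sup_M|f|$. For $x\in M$, unit $v\in T_xM$ and complex $|\zeta|\le\bar r/8$,*
$$|f(\Gamma_x(\zeta v))|\le(m+\eta)\,e^{3\Omega|\zeta|}.$$

*Proof.* Let $F(\zeta)=f(\Gamma_x(\zeta v))$. The map $\zeta\mapsto p_x(\zeta v)$ is real on the real axis. On the disc its derivative is at most $\sum_{l\ge2}l\,8^{1-l}<1$. Therefore $|\operatorname{Im}\Gamma_x(\zeta v)|\le2|\operatorname{Im}\zeta|$, and $|F(\zeta)|\le e^{2\Omega|\operatorname{Im}\zeta|}$.

For real $\zeta$, the point $x+\zeta v+g_x(\zeta v)$ of $M$ is within $2|\zeta|$ of $x$. By (1) and the Lipschitz bound, $|F(\zeta)|\le m+\bar r(2|\zeta|/\bar r)^s$.

On the upper half-disc, consider the holomorphic function
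$$F(\zeta)\,e^{2i\Omega\zeta}\,(1-i\zeta/s)^{-s}.$$
There $|1-i\zeta/s|\ge\max\{1,|\zeta|/s\}$. So this function is at most $m+\bar r(2s/\bar r)^s$ in modulus on the diameter, and at most $(8s/\bar r)^s$ on the arc. By the maximum principle it is bounded by $m+\eta$. The claim follows from $|1-i\zeta/s|^s\le e^{|\zeta|}$. The lower half-disc is symmetric. ∎

A **patch** with center $x\in M$, degree $N$ and radius $t$ is a set
$$\{x+u+g_x(u):\ |u|\le t,\ |Q(u)|\ge1\},$$
where $Q$ is a polynomial of degree less than $N$ on $T_xM$, and $|Q|\ge1$ on at least half the volume of the ball $\{|u|\le t\}$.

**Lemma 3.5** (Large values fill a patch). *Let $\theta=(256\,d\,e^{3\Omega})^{-1}$, $\Lambda=64ed$, and let $1\le N\le\bar r/8$ be an integer. Suppose that $\|f\|_{\mathcal H}\le1$ and $m=\sup_M|f|>\Lambda^N\eta$. Let $x\in M$ be within $\theta$ of a point where $m$ is attained. Then $|f|\ge\Lambda^{-N}m$ on a patch with center $x$, degree $N$ and radius $\theta N$.*

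*Proof.* Let $Q_0$ be the Taylor polynomial of $f\circ\Gamma_x$ at $0$, of degree less than $N$. Apply Lemma 3.4 and Cauchy's estimate on the circle $|\zeta|=N$. The homogeneous term of degree $l$ of $f\circ\Gamma_x$ is then at most $(m+\eta)e^{3\Omega N}(|u|/N)^l$. For $|u|\le\theta N$, (1) also gives
$$|g_x(u)-p_x(u)|\le\bar r(N/\bar r)^s\le\eta\,(N/s)^s\le e^N\eta.$$
On that ball, consequently,
$$|f(x+u+g_x(u))-Q_0(u)|\le2(m+\eta)(256d)^{-N}+e^N\eta\le\tfrac m4(8d)^{-N}.$$
The maximizer of $|f|$ lies above the ball, so the supremum of $|Q_0|$ over the ball is at least $m/2$. By the Remez inequality (Appendix C), $|Q_0|\ge\frac m2(8d)^{-N}$ on at least half of the ball. Above this set, $|f|\ge\frac m4(8d)^{-N}\ge\Lambda^{-N}m$. ∎

**Lemma 3.6** (Approximate equations). *The constant $A_0$ can be chosen so that, for each $x\in M$ and unit $v\perp T_xM$, some $f\in\mathcal H$ satisfies*
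$$\|f-\partial_v\phi(x)\|_{\mathcal H}\le1/8,\qquad|f(z)|\le C\eta\,(1+|z-x|)^{-D}\quad(z\in M).$$

*Proof.* Write $z=x+w$. Integration by parts in $\xi$ gives
$$\partial_v\phi(x)(z)=\mathbb E[\langle\xi,v\rangle\sin\langle\xi,w\rangle]=\langle v,w\rangle\,\mathbb E\big[\tfrac12(\Omega^2-|\xi|^2)\cos\langle\xi,w\rangle\big].$$
The weight $\frac12(\Omega^2-|\xi|^2)$ belongs to the Sobolev space $H_0^1$ of the ball. Approximate it in that space by a smooth even $\alpha$ with compact support in the open ball, and put $\psi(w)=\mathbb E[\alpha(\xi)\cos\langle\xi,w\rangle]$. By the same integration by parts, we can arrange that
$$\|\langle v,w\rangle\psi(w)-\partial_v\phi(x)\|_{\mathcal H}\le1/16$$
for all unit $v$. The Schwartz function $\psi$ depends only on $D$.

For small $\beta>0$ and $\nu=\lceil s\rceil$, define
$$\chi(w)=\kappa(\beta w/\nu)^\nu,\qquad f(x+w)=\psi(w)\,\chi(w)\,\langle v,y-p_x(u)\rangle.$$
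The Fourier transform of $\chi$ is supported in the ball of radius $\beta\Omega$, and multiplication by a polynomial does not enlarge a spectrum. Thus $f\in\mathcal H$ once $\beta$ is small in terms of $\psi$.

The one-dimensional marginal of $\xi$ has a density of bounded variation, so $|\kappa(w)|\le\min\{1,\kappa_0/|w|\}$ for some $\kappa_0\ge1$. Set $A_0=\max\{8,2\kappa_0/\beta\}$. Then
$$|\chi(w)|\,|w|^q\le(A_0s)^q\qquad(0\le q\le\nu).$$
Taking $q=s$ and using (1) gives $|f(x+w)|\le\eta|\psi(w)|$ on $M$, which is the second claim.

Taking $q=l-2$ and summing over $l$ gives $|\chi(w)p_x(u)|\le2|w|^2/\bar r\le2\beta|w|^2$ on all of $\mathbb R^D$. Also $|1-\chi(w)|\le\beta^2|w|^2$. Hence
$$|f(x+w)-\langle v,w\rangle\psi(w)|\le|\psi(w)|\,(\beta^2|w|^3+2\beta|w|^2).$$
For $\beta$ small, depending only on $D$, this difference has norm at most $1/16$. ∎

**Lemma 3.7** (From the residual to the geometry). *Let $P$ be an orthogonal projector in $\mathcal H$. Define $R,J,U,\Pi$ from it as in Section 2.1, and call $M_P$ the set (3). Put $m=\sup_MR$ and $a=3\tau$. There is $c_0(D)\in(0,\tau)$ such that, if $m+\eta\le c_0$ and $\sigma_{d+1}(J)\le1/2$ on $M$, the following hold.*

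1. *$M\subset U\subset\{\operatorname{dist}(\cdot,M)<a\}$, and $M_P$ is a compact analytic normal graph over $M$.*
2. *In each cylinder $V_x=\{x+u+y:|u|,|y|\le a\}$, the set $M_P$ is the graph of a map $\hat g_x$ with $\|\hat g_x\|_{C^l}\le C_l$. On this cylinder, $|y-\hat g_x(u)|\le2R(x+u+y)$.*
3. *$\|D^l(\hat g_x-p_x)(0)\|\le C_l(m+\eta)$ for all $l\ge0$.*

*Proof.* Let $\Psi=(I-P)\phi$ and $G=D\Psi^*D\Psi=I-J^*J$. For unit $f\in\ker P$ we have $f(z)=\langle f,\Psi(z)\rangle$, so $\sup_M|f|\le m$. Lemma 3.4, Cauchy's estimate on the unit circle and polarization give
$$\|D^l(\Psi\circ\Gamma_x)(0)\|\le C_l(m+\eta).\tag{5}$$

*The spectrum of $G$ splits.* Fix $x$, let $\pi$ be the projector onto $T_xM^\perp$, and put $G_0=\pi G(x)\pi$. By (5) with $l=1$, $\|G(x)-G_0\|\le Cc_0$. By hypothesis, $G(x)$ has at least $D-d$ eigenvalues in $[3/4,1]$. For small $c_0$ it follows that $0.7\pi\preceq G_0\preceq\pi$.

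By (4), $G$ is $4$-Lipschitz and $R$ is $1$-Lipschitz. On $V_x$ we therefore have $\|G-G_0\|\le0.02$ and $R\le0.005$. So $G$ has $d$ eigenvalues at most $0.02$, and $D-d$ eigenvalues at least $0.68$. The projector $\Pi$ is thus analytic on $V_x$, with derivatives of order $l$ bounded by $C_l$. The Davis–Kahan bound gives $\|\Pi-\pi\|\le0.03$ and $\|D\Pi\|\le8$.

*The valley is a graph.* Define
$$E=\pi\,\Pi\,D\Psi^*,\qquad H=E\Psi:V_x\to T_xM^\perp.$$
Since $\pi$ is injective on the range of $\Pi$, the maps $H$ and $\Pi\nabla R^2$ have the same zeros. Moreover $|H|\le R$, and
$$\|DH-G_0\|\le\|\pi\Pi G-G_0\|+(8+2)R\le0.1.$$
Hence $\|\partial_yH-I\|\le1/2$, and $y\mapsto y-H(x+u+y)$ is a $\frac12$-contraction. Comparison with the point $x+u+g_x(u)$ of $M$ gives $|H(x+u)|\le m+a^2\le\tau/8$. So the contraction preserves $\{|y|\le a\}$. Its unique fixed point $\hat g_x(u)$ satisfies
$$|\hat g_x(u)|\le\tau/4,\qquad|y-\hat g_x(u)|\le2|H(x+u+y)|\le2R(x+u+y).$$
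By the implicit function theorem, $\hat g_x$ is analytic and $\|\hat g_x\|_{C^l}\le C_l$.

As $m<\tau$, the set $U$ is the component of $\{R<\tau\}$ that contains $M$. We have $R<\tau$ on the segment from $x+u+g_x(u)$ to $x+u+\hat g_x(u)$, so the graph of $\hat g_x$ lies in $U$. At distance exactly $a$ from $M$ we have $R\ge(a-\tau/4)/2>\tau$, so $U$ stays inside that tube. Thus $M_P$ is the zero set of $\Pi\nabla R^2$ in the closed tube, and it meets each normal disc once. This proves 1 and 2.

*Derivatives.* We have $H\circ\Gamma_x=W\,(p_x-\hat g_x)$, where $W(u)$ is the average of $\partial_yH$ over the segment joining the two graphs above $u$. Since $\|W-I\|\le1/2$,
$$p_x-\hat g_x=W^{-1}\,(E\circ\Gamma_x)\,(\Psi\circ\Gamma_x).$$
By (1), the derivatives of order $l$ of $p_x$ on $\{|u|\le a\}$ are bounded by $C_l$, whatever $s$ is. The same is then true of $W^{-1}$ and $E\circ\Gamma_x$. Leibniz's rule and (5) prove 3. ∎

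**Proof of Theorem 3.1.** We return to the original units and work on the event of Lemma A.1, whose constant is $B\ge1$. The constants below do not depend on $A$, which is chosen last. Put
$$N=\lceil(2B/\theta)(1+h/b)\rceil,\qquad t=\theta Nb.$$
For large $A$, the hypotheses give
$$\bar r\ge2A_0s,\quad N\le\bar r/8,\quad n^{-1/d}\le\theta b,\quad t\ge b+h,\quad B(h+Nn^{-1/d})\le t\le r_0/8.$$
The center in Lemma 3.5 can therefore be taken in the net of Lemma A.1, and the resulting patch contains at least $cnt^d$ sample points. Since $\langle f,\Sigma_nf\rangle=\frac1n\sum_if(z_i)^2$, we obtain the sampling inequality
$$\sup_M|f|\le\Lambda^N\max\big\{\eta,\ Ct^{-d/2}\langle f,\Sigma_nf\rangle^{1/2}\big\}\qquad(\|f\|_{\mathcal H}\le1).\tag{6}$$

Now let $f$ be a function from Lemma 3.6. Sum over dyadic annuli around $x$, using Lemma A.1(2) and $t\ge b+h$. This gives
$$\langle f,\Sigma_nf\rangle\le\frac{C\eta^2}{n}\sum_i(1+|z_i-x|/t)^{-2D}\le C'\eta^2t^d.\tag{7}$$
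Let $\lambda=64C'\eta^2t^d$, and let $k^*$ be the number of eigenvalues of $\Sigma_n$ larger than $\lambda$. This truncation has two properties.

First, each unit $f\in\ker P_{k^*}$ has $\langle f,\Sigma_nf\rangle\le\lambda$. Since $R_{k^*}(z)$ is the supremum of $|f(z)|$ over such $f$, (6) gives
$$\sup_MR_{k^*}+\eta\le C\Lambda^N\eta\le C\varepsilon/b\le c_0\tag{8}$$
for $A$ large.

Second, the functions in (7) satisfy $\|P_{k^*}f\|_{\mathcal H}^2\le\langle f,\Sigma_nf\rangle/\lambda\le1/64$. Hence $\|J_{k^*}(x)v\|\le1/4$ for all $x\in M$ and unit normals $v$. It follows that $\sigma_{d+1}(J_{k^*})\le1/4$ on $M$.

By Lemma 3.7, $U_{k^*}$ lies within distance $ab$ of $M$. By (4), $\sigma_{d+1}(J_{k^*})\le1/4+2a<1/2$ there. So $k^*$ qualifies in (2), and $\hat k\ge k^*$.

Because the PCA subspaces are nested, (8) also holds for $\hat k$. In particular $M\subset U_{\hat k}$, and (2) gives $\sigma_{d+1}(J_{\hat k})\le1/2$ on $M$. Lemma 3.7 therefore applies to $P_{\hat k}$. In the original units, it bounds the error in the derivative of order $l$ by $C_lb^{1-l}\cdot\varepsilon/b$. As $b\le1$, the theorem follows. ∎

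**Proof of Theorem 3.2.** On the event of Lemma A.1 we have $b_0\asymp h$, so the dimension is estimated correctly for large $n$. Theorem 3.1 with $(s,r)=(2,r_0)$ gives $\sup_MR^{(b_0)}\le Ch$ and $d_H(\hat M_{b_0},M)\le Ch^2$.

The function $R^{(b)}$ is $1/b$-Lipschitz. Every other eligible $b$ thus satisfies
$$\sup_MR^{(b)}\le n^{-\log n}+Ch^2/b\le Ch\log^2n.$$
This tends to zero, so the condition in (2) holds on $M$. Hence Lemma 3.7 applies, with $s=2$, to every eligible bandwidth. In particular $\hat M$ is a compact analytic normal graph.

Write $\hat g_x^{\,b}$ for the maps given by that lemma, in the original units. Let $g$ be a map on $\{|u|\le ab\}$ with $|g|\le ab$ and $\|D^lg\|\le C_lb^{1-l}$ for $l\ge1$. Lemma 3.7(2) and the Landau–Kolmogorov inequality show that, for $\delta\le1$,
$$R^{(b)}\le\delta\ \text{ on the graph of }g\quad\Longrightarrow\quad\|D^l(g-\hat g_x^{\,b})(0)\|\le C_l\,b^{1-l}\sqrt\delta.\tag{9}$$

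*Hölder classes.* Theorem 3.1 gives $d_j(\hat M_{b_0},M)\le Ch^{s-j}$. Suppose that $\hat b\ne b_0$. By Lemma 3.7(2), $|\hat g_x^{\,b_0}-g_x|\le Ch^2$. So on $\{|u|\le a\hat b\}$ we have $|\hat g_x^{\,b_0}|\le Ch^2\le a\hat b$. Apply (9) with $b=\hat b$, $g=\hat g_x^{\,b_0}$ and $\delta=n^{-\log n}$. The derivatives of the two estimates differ by less than any power of $1/n$, which proves the first bound.

*Gevrey classes.* For large $n$, some candidate $b_1$ lies in $[An^{-1/d},2An^{-1/d}]$. Take $s=\lfloor c'n^{1/(\gamma d)}\rfloor$ and $r=cs^{1-\gamma}$, with $c'$ so small that $Asb_1/r\le1/e$. Then $h\le sb_1$ and $e^{Ah/b_1}\le n$. Theorem 3.1 applies with $\varepsilon\le ne^{-s}$, and gives
$$\sup_MR^{(b_1)}\le e^{-s/2}.$$
The same theorem at bandwidth $b_0$, with order $\lfloor c''h^{-1/\gamma}\rfloor$, gives $d_H(\hat M_{b_0},M)\le\exp(-ch^{-1/\gamma})$. By the Lipschitz bound, $b_1$ is eligible. Hence $R^{(\hat b)}\le e^{-s/2}$ on $Z_n'$.

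Given $Z_n$, a fixed set of mass greater than $3h^d$ is missed by $Z_n'$ with probability at most $n^{-3}$. A union bound over the candidates shows that, with probability at least $1-n^{-2}$,
$$\rho\big(R^{(\hat b)}>e^{-s/2}\big)\le3h^d.\tag{10}$$

It remains to remove this exceptional set. Let $f$ be a unit function orthogonal to the selected subspace, and let $b'=\min\{\hat b,b_1\}$. In the space of bandwidth $b'$, the function $f$ has norm $(\hat b/b')^{D/2}\le\log^Dn$. Apply Lemma 3.5 to $f/\log^Dn$ at bandwidth $b'$, with the pair $(s,r)$ above and $N=\lceil Ch/b'\rceil$. For large $n$,
$$\eta\le e^{-s/2},\qquad N\le r/(8b'),\qquad N=O(\log^2n).$$
If $C$ is large, every patch of radius $\theta Nb'$ has mass greater than $3h^d$. By (10) it contains a point where $|f|\le e^{-s/2}$. Taking the supremum over $f$, we get
$$\sup_MR^{(\hat b)}\le(\log^Dn)\,\Lambda^Ne^{-s/2}\le e^{-s/3}.$$
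Now (9), with $g=g_x$, proves the second bound. ∎

## 4 Applications

### 4.1 Manifold learning

Let $n(\epsilon)$ be the smallest sample size at which some estimate achieves $d_H\le\epsilon$ with probability at least $4/5$, uniformly over a class. Inverting the rates of Theorems 3.2 and 3.3 gives its order.

**Corollary 4.1** (Sample complexity). *For classes as in Theorem 3.3, as $\epsilon\to0$,*
$$n(\epsilon)\asymp\epsilon^{-d/s}\log(1/\epsilon)\ \text{ on }\mathcal C^s(L),\qquad n(\epsilon)\asymp\log^{\gamma d}(1/\epsilon)\ \text{ on }\mathcal G^\gamma(L).$$
*The single estimate $\hat M$ attains all of these orders.*

In particular, locating an analytic $d$-manifold to $q$ digits takes $\Theta(q^d)$ random points.

### 4.2 Support estimation

The spectral support estimate discussed by Rudi et al. (2014) is a sublevel set of the reconstruction error. For the present kernel, that error is comparable to the Euclidean distance from the support.

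**Corollary 4.2** (Reconstruction error as a distance). *Under the conclusions of Theorem 3.1, for all $z\in U_{\hat k}$,*
$$\tfrac12\operatorname{dist}(z,M)-C\varepsilon\le b\,R^{(b)}(z)\le\operatorname{dist}(z,M)+C\varepsilon.$$
*Hence $\{z\in U_{\hat k}:bR^{(b)}(z)\le C\varepsilon\}$ contains $M$ and lies within $4C\varepsilon$ of it.*

*Proof.* The upper bound is the Lipschitz property. For the lower bound, write $z=x+y$ with $y$ normal to $M$ at $x$, and apply Lemma 3.7(2) at both $z$ and $x$. ∎

The threshold in this corollary depends on the smoothness of $M$. The valley (3) does not use it, which is what makes adaptation possible.

## 5 Discussion

Genovese et al. (2012) and Kim and Zhou (2015) identified the rate $(\log n/n)^{2/d}$ for $s=2$. Divol (2021) attained it without tuning. For integer $s$, Aamari and Levrard (2019) obtained $(\log n/n)^{s/d}$, together with rates for tangent spaces and curvature. They assume the model parameters known, and their estimate is a union of local polynomial pieces. Their lower bounds lack the logarithm, which they expected to follow from the argument of Kim and Zhou; Theorem 3.3(1) confirms that it is needed. Sober and Levin (2020) construct smooth approximating manifolds of any fixed order by moving least squares. Theorem 3.2 gives all orders with one estimate, and continues beyond every polynomial rate. We are not aware of earlier minimax rates for noiseless samples from analytic or Gevrey manifolds.

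Among spectral methods, De Vito et al. (2014) prove Hausdorff consistency for separating kernels. Their finite-sample bounds, like those of Rudi et al. (2014), concern quantities in the feature space. Vu et al. (2019) obtain geometric rates for the related Christoffel function, for supports with nonempty interior. Zou and Jacob (2021) recover zero sets of trigonometric polynomials from the null space of a feature matrix, an idea related to the MUSIC algorithm (Schmidt, 1986). Here $M$ need not satisfy any exact equation in $\mathcal H$.

Several ingredients are borrowed. Equation (3) is a ridge construction, as in Genovese et al. (2014) and Fefferman et al. (2016). The use of a Remez inequality to propagate smallness of band-limited functions follows Kovrijkine (2001). For the approximation of functions, exponential bounds in terms of the largest gap in the sample are classical (Rieger and Zwicknagl, 2010). A bound of the form $e^{-c/h}$ would, however, lose a logarithmic factor in Corollary 4.1.

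**Choice of the truncation $k$.** When the goal is to estimate the span of the embedded support, Rudi et al. (2014) point out that more components never hurt. With the present kernel, that span may carry no geometric information. If $M$ is a nowhere analytic hypersurface, no nonzero entire function vanishes on it, so the closed span is all of $\mathcal H$. The geometry is carried by the intermediate truncations. By monotonicity, every $k\in[k^*,\hat k]$ satisfies the hypotheses of Lemma 3.7, so the error bound again has a plateau. Its beginning $k^*$ depends on the unknown smoothness, while $\hat k$ can be observed.

**Limitations.** The samples are noiseless and $M$ has no boundary. The constants depend on $D$, unlike those of Aamari and Levrard. In the Gevrey case the upper and lower bounds have different constants in the exponent, so it is the sample complexity that is matched up to a constant factor. Rule (2) and the eligibility test involve suprema over continuous sets, and we make no claim about running time or finite-precision arithmetic.

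## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 47, 2019.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 7, 1973.

E. De Vito, L. Rosasco and A. Toigo. Learning sets with separating kernels. *Appl. Comput. Harmon. Anal.*, 37, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

V. Divol. Minimax adaptive estimation in manifold inference. *Electron. J. Stat.*, 15, 2021. arXiv:2001.04896.

H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 29, 2016.

C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 40, 2012.

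C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. *Ann. Statist.*, 42, 2014.

H. Hoffmann. Kernel PCA for novelty detection. *Pattern Recognition*, 40, 2007.

A. Kim and H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.*, 9, 2015.

O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 129, 2001.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

C. Rieger and B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.*, 32, 2010.

A. Rudi, G. D. Canas and L. Rosasco. On the sample complexity of subspace learning. arXiv:1408.5032, 2014.

R. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, 34, 1986.

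B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). *Constr. Approx.*, 52, 2020.

M. T. Vu, F. Bachoc and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458, 2019.

Q. Zou and M. Jacob. Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks. *SIAM J. Imaging Sci.*, 14, 2021.

## A Concentration bounds

Fix a maximal $n^{-1/d}$-separated subset $X$ of $M$. It is an $n^{-1/d}$-net with at most $Cn$ points.

**Lemma A.1.** *There is a constant $B\ge1$ such that, for large $n$, the following hold with probability at least $1-n^{-2}$.*

1. *Every patch with center in $X$, degree $N$ and radius $t\in[B(h+Nn^{-1/d}),r_0/8]$ contains at least $cnt^d$ sample points.*
2. *Every ball of radius $t\ge h$ centered on $M$ contains at most $Cnt^d$ sample points.*
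3. *$ch\le b_0\le Ch$.*

*Proof.* (1) Fix $x\in X$, a degree $N$, and $t'=2^{-i}r_0/8$ with $t'\ge B(h+Nn^{-1/d})$. Then $nt'^d\ge B^d\max\{\log n,N^d\}$. Let $W$ be the graph of $g_x$ over $\{|u|\le t'\}$, so that $\rho(W)\asymp t'^d$.

Every patch with this center and degree, and with radius in $(t'/2,t']$, has conditional probability at least some $c'>0$ given $W$. It is obtained from the sets $\{Q\ge1\}$ and $\{-Q\ge1\}$ and a concentric ball by one union and one intersection. These patches therefore form a class of VC dimension at most $CN^d$.

By Chernoff's bound, $W$ contains $q\ge cnt'^d$ sample points, except with probability $e^{-cnt'^d}$. Condition on $q$. By the VC inequality of Appendix C, every patch contains at least a fraction $3c'/4-C\sqrt{N^d/q}$ of these points, except with probability $e^{-c'^2q/8}$. For large $B$, this fraction exceeds $c'/2$ and both failure probabilities are below $n^{-6}$. There are at most $Cn^2\log n$ triples $(x,N,t')$.

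(2) The claim is trivial for $t\ge1$. Otherwise it suffices to treat centers in $X$ and dyadic radii. Each such ball has mass at most $Ct^d$, and $nt^d\ge\log n$. Chernoff's bound, with a large enough constant, gives failure probability at most $n^{-6}$ for each.

(3) Condition on $z_1$. For small $c$, the ball of radius $ch$ around it has mass at most $e^{-4}\log n/n$. It contains $\lceil\log n\rceil$ further points with probability at most $n^{-3}$. For large $C$, the ball of radius $Ch$ has mass at least $30\log n/n$. It contains fewer than $\lceil\log n\rceil$ further points with probability at most $n^{-3}$. ∎

## B Proof of the lower bounds

Let $\mathbb S\subset\mathbb R^{d+1}\subset\mathbb R^D$ be the unit $d$-sphere. For a small function $g$ on $\mathbb S$, put
$$M_g=\{(1+g(\omega))\,\omega:\omega\in\mathbb S\}.$$
This is the zero set in $\mathbb R^{d+1}$ of $F_g(z)=|z|-1-g(z/|z|)$. The samples are $z_i=(1+g(\omega_i))\omega_i$, with $\omega_i$ uniform on $\mathbb S$, so they reveal exactly the pairs $(\omega_i,g(\omega_i))$.

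If $g$ is small in $C^2$, then $M_g$ has reach at least $1/2$ (Federer, 1959, Theorem 4.19), and the density is within a factor $2$ of that on $\mathbb S$. The functions $F_g$ are uniformly Lipschitz near $\mathbb S$, so
$$d_H(M_g,M_{g'})\ge c\|g-g'\|_\infty.\tag{11}$$
In both cases below we draw $g$ at random and bound the average probability of error.

**Hölder classes.** Fix $j<s$. Choose disjoint caps of mass $\log n/(2n)$ each. They have radius $t\asymp h$, and there can be $\asymp n/\log n$ of them.

Let $\vartheta$ be a smooth function supported in $\{|u|\le1/2\}$ and equal to $u_1^j$ near $0$. In each cap, independently and with probability $1/2$, place the bump $ct^s\vartheta(u/t)$, where $u$ is the tangent coordinate at the center of the cap. Let $g$ be the sum of these bumps. Its $C^s$ norm is $O(c)$. For small $c$, the implicit function theorem puts $M_g$ in $\mathcal C^s(L)$ for a fixed $L$.

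The expected number of caps containing no $\omega_i$ is of order $\sqrt n/\log n$. The corresponding events are pairwise negatively correlated. By Chebyshev's inequality, some cap is empty with probability at least $1/2$.

Condition on the $\omega_i$ and on the choices in all caps but the first empty one. Two equally likely manifolds remain, $M$ without the bump and $M'$ with it, and they produce the same data. It suffices to show that no set is accurate for both. Let $x$ be the center of the cap.

* If $j=0$, then $d_H(M,M')\ge ct^s$ by (11).
* If $j\ge2$, both manifolds pass through $x$ with the same tangent space. The $j$-th derivatives of their charts at $x$ differ by at least $ct^{s-j}$.
* If $j=1$, both pass through $x$, and their tangent spaces there make an angle of at least $ct^{s-1}$. Suppose that $\tilde M$ has $d_1$-error at most $\epsilon$ for both. Let $z$ be its point above $x\in M'$, and let $x'$ be the projection of $z$ onto $M$. Then $|x-x'|\le2\epsilon$, and $T_z\tilde M$ is within $\epsilon$ of both $T_xM'$ and $T_{x'}M$. Since $T_{x'}M$ is within $C\epsilon$ of $T_xM$, we get $\epsilon\ge ct^{s-1}$.

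The error is therefore at least $ch^{s-j}$ with probability at least $1/4$.

**Gevrey classes.** Distinct connected analytic manifolds carry mutually singular distributions, so no fixed pair of them is hard to tell apart. We use instead a symmetry argument in the manner of Bakhvalov (see Novak, 1988).

Let $V\subset L^2(\mathbb S)$, with normalized measure, consist of the restrictions of polynomials of degree at most $N$. Choose $N\asymp n^{1/d}$ so that $\dim V\ge4n$, and put $Y=N^{1/\gamma}$. Draw $g$ uniformly from the sphere of radius $\epsilon$ in $V$. By rotation invariance of $V$, $\|g\|_\infty\le\epsilon\sqrt{\dim V}$.

We first choose $\epsilon$ so that $M_g$ lies in the class. Consider a complex point within $\delta\le\delta_0$ of the shell $\{1/2\le|z|\le2\}$, where $\delta_0$ is a small constant. There $z/\sqrt{z\cdot z}=\cos(it)v+\sin(it)v'$, with real orthonormal $v,v'$ and $0\le t\le C\delta$. On a great circle, $g$ is a trigonometric polynomial of degree at most $N$. So $\tilde g(z)=g(z/|z|)$ extends holomorphically, with bound $\|g\|_\infty e^{CN\delta}$. Take $\delta=\delta_0Y^{1-\gamma}$. Cauchy's estimate and $Y^l\le l!\,e^Y$ give
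$$\|D^l\tilde g\|/l!\le\|g\|_\infty\,e^{C'Y}\,\delta_0^{-l}\,l!^{\gamma-1}.$$
Set $\epsilon=e^{-(C'+1)Y}$. For large $n$, the function $g$ is small in $C^2$, and $\|D^lF_g\|/l!\le(L_0l^{\gamma-1})^{l-1}$ for all $l\ge2$, with $L_0$ fixed.

These bounds pass to the charts. At any point of a chart, the derivative of order $l$ of the implicit function depends only on the Taylor polynomial $F$ of $F_g$ of degree $l$ at that point. Put $\mu=L_0l^{\gamma-1}$. The polynomial $w\mapsto\mu F(w/\mu)$ has homogeneous terms of norm at most $2$, and its derivative at $0$ in the normal direction of the chart has modulus at least $1/2$. The holomorphic implicit function theorem gives a solution that is bounded on a ball of fixed radius. Its $l$-th Taylor coefficient is at most $C^l$, which becomes $C^l\mu^{l-1}$ after scaling back. Thus $M_g\in\mathcal G^\gamma(L)$ for a fixed $L$.

Now fix the $\omega_i$. Let $V_0\subset V$ be the subspace of functions vanishing at all of them, and put $g'=g-2P_{V_0}g$. Then $g'$ has the same law as $g$ and produces the same data. The codimension of $V_0$ is at most $n$, so $\mathbb E\|g-P_{V_0}g\|_2^2\le\epsilon^2/4$. By Markov's inequality, with probability at least $1/2$,
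$$\|g-g'\|_\infty\ge2\|P_{V_0}g\|_2\ge\epsilon.$$
On this event, by (11), any estimate is at distance at least $c\epsilon/2$ from one of $M_g$ and $M_{g'}$. By symmetry, its error is at least $c\epsilon/2\ge\exp(-Cn^{1/(\gamma d)})$ with probability at least $1/4$. ∎

## C Auxiliary results

**Positive reach** (Federer, 1959; Divol, 2021, Lemmas 2.1–2.3). If $x$ and $x+w$ lie in $M$, then $|y|\le|w|^2/(2r_0)$. A point $x+y$, with $y$ normal and $|y|<r_0$, has $x$ as its unique nearest point in $M$. The part of $M$ within $r_0/4$ of $x$ is a graph over a subset of $T_xM$ containing $\{|u|\le r_0/8\}$, and on it $|w|\le\frac87|u|$. A ball of radius $t\le r_0/4$ centered on $M$ meets $M$ in a set of volume $\asymp t^d$. Since projection does not increase volume, a patch of radius $t$ has mass at least $ct^d$.

**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $V\subset\mathbb R^d$ be a convex body, let $S\subset V$ have positive volume, and let $Q$ be a polynomial of degree at most $N$. Then $\sup_V|Q|\le(4d|V|/|S|)^N\sup_S|Q|$.

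**VC inequality** (Devroye and Lugosi, 2001, Chapters 2–4). Consider $q$ i.i.d. points and a class of sets of VC dimension $v$. With probability at least $1-e^{-2q\delta^2}$, all empirical frequencies are within $C\sqrt{v/q}+\delta$ of the true probabilities.

**Landau–Kolmogorov inequality.** On a fixed ball, $\|g\|_{C^l}\le C_l\|g\|_\infty^{1/2}\|g\|_{C^{2l}}^{1/2}$.

**Proposition C.1.** *Manifolds in $\mathcal C^s(L)$ are $(s,c)$-regular. Manifolds in $\mathcal G^\gamma(L)$ are $(s,cs^{1-\gamma})$-regular for every integer $s\ge2$.*

*Proof.* Put $r_1=\min\{r_0/8,1/L\}$ in the first case, and $r_1=s^{1-\gamma}\min\{r_0/8,1/L\}$ in the second. Let $p_x$ be the Taylor polynomial of $g_x$ of degree less than $s$. Taylor's formula gives the first part of (1) with $r=r_1$, and the second part for $|w|\le r_1$. For $|w|>r_1$,
$$|y-p_x(u)|\le r_1\sum_{1\le l<s}(|w|/r_1)^l\le s\,r_1(|w|/r_1)^s.$$
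Since $s\le2^{s-1}$, (1) holds with $r=r_1/2$. ∎
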